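# Which Loss and Uncertainty-based Active Learning Algorithms Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for loss-based active learning assume an oracle for the expected loss of a point, whereas deployed systems learn a loss estimator from the very points they sample. We determine exactly when this feedback loop converges, for logistic regression and generalized linear estimators trained by stochastic gradient descent (SGD). It converges on all instances if and only if the estimator weights each sampled point in proportion to the logarithmic derivative of its sampling probability and a concavity condition holds. Ordinary least squares fails this test. With a correctly trained estimator, we recover the known oracle rate without an oracle and under arbitrary misspecification. We then characterize convergence for all bounded, locally Lipschitz update rules that depend on the scores and the label, for any number of classes. Such a rule converges if and only if its expected update is a gradient or is monotone. Every other rule can approximate any vector field, can make the classification error swing forever between nearly 0 and nearly 1, and has stationary points that are PPAD-hard to find.

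## 1 Introduction

Labels are often the most expensive ingredient of a prediction model, and active learning tries to spend them on the points that matter. *Uncertainty-based* sampling prefers points on which the model is not confident. *Loss-based* sampling prefers points on which a second model, the loss estimator, expects it to be wrong (Yoo and Kweon, 2019). Both create a feedback loop: the model determines which points are labeled, and these points determine the next model. The first question about such a loop is whether it settles.

Haimovich et al. (2024) gave sufficient conditions. Beyond separable data, their analysis of constant-weight sampling has two ingredients. One is an oracle for the conditional expected loss. The other is an *equivalent loss* (Liu and Li, 2023), an objective on which the sampled updates perform SGD. They leave open how the bias and noise of a real estimator affect convergence. It is also unclear what happens when no equivalent loss exists, since the failure of a proof technique does not imply the failure of an algorithm.

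This paper addresses both questions through necessary and sufficient conditions. A learned estimator turns training into a game between two players, and convergence requires this game to be zero-sum. For sampling by a fixed rule, monotonicity is the only alternative to an equivalent loss.

### 1.1 Summary of our Contributions

- We characterize the loss estimator updates under which loss-based sampling converges on every instance (Theorem 3.1). The usual choice, least squares on the sampled points with sampling proportional to the estimate, can cycle forever even for binary logistic regression. Its stationary points are PPAD-hard to compute, so changing the optimizer is unlikely to help.

- We give an algorithm that learns its estimator and satisfies an $O(\Pi^{-1}(1/\sqrt n))$ bound of the form that Haimovich et al. (2024) prove with an oracle (Theorem 3.2). Here $\Pi$ is the primitive of the sampling probability function. The estimator need not be accurate, and we identify the objective that a biased estimator optimizes.

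- For fixed sampling rules, we prove a dichotomy that is both dynamical and computational (Theorem 3.3). It rests on a universality theorem for vector fields (Theorem 3.4).

- For cross-entropy with $k\ge3$ classes, we deduce that a convergent label-free rule must sample points on which the model is certain at no less than $1-1/k$ times its maximum rate. We also show that Polyak step sizes can cycle (Corollary 3.5).

### 1.2 Related Work

Mussmann and Liang (2018) interpreted binary uncertainty sampling as preconditioned SGD on the zero-one loss. Raj and Bach (2022) proved rates for binary and multi-class margin sampling on separable and nearly separable data. Liu and Li (2023) introduced the equivalent loss and identified the integrability obstruction that arises beyond scalar prediction. Part (a) of Corollary 3.5 is a form of that obstruction, and we do not claim it as new. Haimovich et al. (2024) extended the equivalent loss analysis to general increasing sampling functions. They also proposed Adaptive-Weight Sampling (AWS), based on the stochastic Polyak step size of Loizou et al. (2021), whose bias was studied by Orvieto et al. (2022). To our knowledge, this literature contains no necessary and sufficient condition for convergence.

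Sampling by loss has been formulated as a zero-sum game over a finite training set by Shalev-Shwartz and Wexler (2016) and Namkoong and Duchi (2016). Lahoti et al. (2020) used a learned adversary to reweight labeled data. Theorem 3.2 brings this idea to label acquisition, using the bandit techniques of Auer et al. (2002) and Beygelzimer et al. (2011). Theorem 3.1 shows that the zero-sum structure is forced.

Our stationary points are first-order versions of performatively stable points (Perdomo et al., 2020). Piliouras and Yu (2022) found chaos in performative prediction, and Anagnostides et al. (2026) proved PPAD-hardness. In our setting the feedback mechanism is given, and only the data and the constraint set may be chosen. Andrade et al. (2021) proved a universality result for replicator dynamics. Our proof of universality starts from the duality and Taylor expansion arguments of Cybenko (1989) and Leshno et al. (1993). It needs further ideas because probabilities are non-negative and the same features determine both the scores and the update direction.

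## 2 Problem Statement

Data points arrive independently from a distribution with bounded features. The algorithms we classify have the form
$$\xi_{t+1}=\mathcal P_K(\xi_t+\gamma_tF_t),\qquad \mathbb E[F_t\mid\text{past}]=F(\xi_t),\tag{1}$$
where $\mathcal P_K$ is the Euclidean projection onto a compact convex set $K$, the updates $F_t$ are bounded, and the step sizes $\gamma_t>0$ are deterministic. We call $F$ the *mean field*. An *instance* consists of a data distribution, a set $K$ and an initial point. We consider two families of algorithms.

**Sampling with a Learned Loss Estimator.** A point is a triple $(x,\phi,y)$, where $y\in\{-1,1\}$ and $\phi$ is the feature vector of the estimator. The training loss is $\ell(yx^\top\theta)$, with $\ell(u)=\log(1+e^{-u})$. The estimator computes a score $s=\phi^\top w$.

A *scheme* is a triple $(m,\pi,h)$ of $C^1$ functions on an open interval $I$, with $0<\pi\le1$, $\pi'>0$ and $h>0$. The loss estimate is $m(s)$, and the label is requested with probability $\pi(s)$. With $z_t$ the indicator of a request,
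$$\begin{aligned}
\theta_{t+1}&=\mathcal P_{\Theta_0}\big(\theta_t-\gamma_tz_t\nabla_\theta\ell(y_tx_t^\top\theta_t)\big),\\
w_{t+1}&=\mathcal P_{W_0}\Big(w_t+\gamma_tz_t\frac{h(s_t)}{\pi(s_t)}\big(\ell(y_tx_t^\top\theta_t)-m(s_t)\big)\phi_t\Big).
\end{aligned}\tag{2}$$
Here $K=\Theta_0\times W_0$, and an instance must keep $s$ in a compact subset of $I$. The ratio $h/\pi$ is the weight that the estimator gives to a sampled residual. This covers least squares and other Bregman losses, with a link function and with or without importance weights.

**Sampling by a Fixed Rule.** A point is a pair $(x,y)$ with $y\in\{1,\dots,k\}$ and $k\ge2$. Its scores are $u=\theta x\in\mathbb R^k$, and its training loss $\ell(u,y)\ge0$ is continuously differentiable in $u$. The update is
$$\theta_{t+1}=\mathcal P_{\Theta_0}\big(\theta_t-\gamma_tz_t\nabla_u\ell(\theta_tx_t,y_t)\,x_t^\top\big),\tag{3}$$
where $z_t\ge0$ is bounded on each instance and has conditional mean $\zeta(\theta_tx_t,y_t)$. For Bernoulli sampling, $\zeta$ is the sampling probability. Define
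$$V_y(u)=-\zeta(u,y)\nabla_u\ell(u,y).$$
We assume that $\zeta$ is bounded and that each $V_y$ is bounded and locally Lipschitz. The rule is *conservative* if every $V_y$ is a gradient, which means that an equivalent loss exists. It is *monotone* if $\langle V_y(u)-V_y(u'),u-u'\rangle\le0$ for all $u,u',y$.

**Notions of Convergence.** Let
$$\operatorname{gap}(\xi)=\max_{\xi'\in K}\langle F(\xi),\xi'-\xi\rangle,\qquad \bar\xi_n=\frac{\sum_{t\le n}\gamma_t\xi_t}{\sum_{t\le n}\gamma_t},\qquad \Gamma_n=\frac{1+\sum_{t\le n}\gamma_t^2}{\sum_{t\le n}\gamma_t}.$$
A point is *stationary* if its gap is zero. Step sizes are *admissible* if $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

A scheme or rule **converges** if, for every instance and all admissible step sizes, almost surely $\operatorname{gap}(\xi_n)\to0$ or $\operatorname{gap}(\bar\xi_n)\to0$.

It **cycles** if for every $\delta>0$ there are a finitely supported instance and constants $c,C>0$ with the following property. For all admissible step sizes, with probability at least $1-C\sum\gamma_t^2$:

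1. every iterate, and every convex combination of iterates, has gap at least $c$;
2. the classification error of $\theta_t$ is infinitely often at most $\delta$ and infinitely often at least $1-\delta$.

Cycling excludes convergence, because $\sum\gamma_t^2$ can be arbitrarily small.

It is **PPAD-hard** if the following problem is PPAD-hard. The input is a finitely supported rational instance, with $K$ an affine image of a cube, and an integer $M$ in unary. The output is a point of $K$ with gap at most $1/M$. The scheme or rule is fixed and is not part of the input.

## 3 Convergence Guarantees and Their Limits

### 3.1 Sampling with a Learned Loss Estimator

**Theorem 3.1.** *A scheme $(m,\pi,h)$ converges if and only if both of the following hold:*

- *(M) $h=\lambda\pi'$ for some constant $\lambda>0$;*
- *(C) $s\mapsto h(s)(l-m(s))$ is non-increasing for every $l>0$.*

*If both hold, then $\mathbb E[\operatorname{gap}(\bar\xi_n)^2]=O(\Gamma_n)$ on every instance. If either fails, the scheme cycles. If (M) fails, the scheme is also PPAD-hard.*

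The matching condition (M) says that a sampled residual must receive weight proportional to $(\log\pi)'(s)$. It makes the model and the estimator opponents in a zero-sum game, and (C) makes this game convex-concave. Under (M) alone the game is still convex in $\theta$, so approximate stationary points can be found with polynomially many gradient evaluations (Nouiehed et al., 2019). Thus (M) is also the computational boundary.

Table 1 applies the theorem. Its second row shows that removing the sampling bias by importance weighting is not enough.

*Table 1: Examples of schemes on $I=(0,1)$.*

| Estimate $m(s)$ | Probability $\pi(s)$ | Weight $h/\pi$ | Outcome |
|---|---|---|---|
| $s$ | $s$ | $1$ | cycles, PPAD-hard |
| $s$ | $1-e^{-s}$ | $1/\pi(s)$ | cycles, PPAD-hard |
| $s$ | $e^{s-1}$ | $1$ | cycles |
| $s$ | $s^a$, $0<a\le1$ | $1/s$ | converges |
| any increasing function | $s$ | $1/s$ | converges |

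**Removing the Oracle.** The last row suggests a remedy for any desired sampling function: let the estimator be linear on the scale of probabilities. A multiplicative version of this update gives a rate that does not deteriorate when sampling probabilities are small.

For this result, let $\ell(x,y,\theta)\in[0,B]$ be any loss that is convex in $\theta$, with gradients of norm at most $G$ on a compact convex set $\Theta_0$ of diameter $S$. Write $\ell(x,\theta)$ for its expectation given $x$, and $\ell(\theta)$ for its full expectation. Let $\pi:\mathbb R_+\to[0,1]$ now denote the desired sampling probability as a function of the loss. Assume that it is continuous, non-decreasing, and zero exactly at zero. For $l\ge0$ and $q\in[0,\pi(B)]$, put
$$\Pi(l)=\int_0^l\pi,\qquad m(q)=\min\{l:\pi(l)\ge q\},\qquad \Psi(q)=\int_0^qm.$$
Young's inequality gives $ql\le\Pi(l)+\Psi(q)$, with equality when $q=\pi(l)$.

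Let $g_1,\dots,g_N$ be arbitrary functions of $x$ with values in $[0,\pi(B)]$, including the constants $0$ and $\pi(B)$. Let $\mathcal G$ be their convex hull, and define
$$\tilde\ell_{\mathcal G}(\theta)=\max_{g\in\mathcal G}\mathbb E\big[g(x)\ell(x,\theta)-\Psi(g(x))\big].$$
With an oracle, the equivalent loss is $\tilde\ell(\theta)=\mathbb E[\Pi(\ell(x,\theta))]$. Young's inequality shows that $\Pi(\ell(\theta))\le\tilde\ell_{\mathcal G}(\theta)\le\tilde\ell(\theta)$.

Set $\varepsilon=\sqrt{(\log N)/n}$, $\eta=\varepsilon/(2B)$, $\gamma=S/(G\sqrt n)$ and $\hat g_j=\max\{g_j,\varepsilon\}$. Start from the uniform probability vector $w_1$. In round $t$, request the label with probability $q_t=\sum_jw_{t,j}\hat g_j(x_t)$ and update
$$\begin{aligned}
\theta_{t+1}&=\mathcal P_{\Theta_0}\big(\theta_t-\gamma z_t\nabla_\theta\ell(x_t,y_t,\theta_t)\big),\\
w_{t+1,j}&\propto w_{t,j}\,e^{\eta r_t\hat g_j(x_t)},\qquad r_t=\frac{z_t\big(\ell(x_t,y_t,\theta_t)-m(q_t)\big)+\eta B^2}{q_t}.
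\end{aligned}\tag{4}$$

**Theorem 3.2.** *Assume that $\varepsilon\le\pi(B)$, and let $\Delta_n=(SG+8B\sqrt{\log N})/\sqrt n$. Then algorithm (4) satisfies*
$$\mathbb E[\tilde\ell_{\mathcal G}(\bar\theta_n)]\le\min_{\Theta_0}\tilde\ell_{\mathcal G}+\Delta_n,\qquad \mathbb E\Big[\frac1n\sum_{t=1}^n\ell(\theta_t)\Big]\le\min_{\theta\in\Theta_0}\Pi^{-1}(\tilde\ell(\theta))+\Pi^{-1}(\Delta_n).$$
*The expected fraction $\bar q$ of sampled points satisfies $\Psi(\bar q)\le\min_{\theta\in\Theta_0}\mathbb E[\Pi(2\ell(x,\theta))]+2\Delta_n$.*

The second bound has the form of Theorem 3.3 of Haimovich et al. (2024), with no oracle and no assumption that $\mathcal G$ fits the losses. The first describes the effect of bias. For example, if $B=1$ and $\pi(l)=\min\{l,1\}$, then
$$\tilde\ell(\theta)-\tilde\ell_{\mathcal G}(\theta)=\tfrac12\min_{g\in\mathcal G}\mathbb E\big[(\ell(x,\theta)-g(x))^2\big].$$
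Relative to the oracle's objective, misspecification therefore enters quadratically, and only at the output $\bar\theta_n$.

### 3.2 Sampling by a Fixed Rule

**Theorem 3.3.** *A rule converges if and only if it is conservative or monotone. More precisely:*

1. *If it is conservative, then $\operatorname{gap}(\theta_n)\to0$ almost surely and $\min_{t\le n}\mathbb E[\operatorname{gap}(\theta_t)^2]=O(\Gamma_n)$.*
2. *If it is monotone, then $\operatorname{gap}(\bar\theta_n)\to0$ almost surely and $\mathbb E[\operatorname{gap}(\bar\theta_n)^2]=O(\Gamma_n)$.*
3. *If it is neither, then it cycles and is PPAD-hard, even on data with $\|x\|=1$.*

The first two parts follow from standard arguments. The third holds because any violation of both properties, however small, can be amplified into arbitrary dynamics.

**Theorem 3.4.** *Assume that a rule is neither conservative nor monotone. Then every continuous vector field on a compact set $K\subset\mathbb R^n$ is a uniform limit of finite sums*
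$$v\mapsto\sum_ic_iA_i^\top V_{y_i}(A_iv+b_i),\qquad c_i>0,\quad A_i\in\mathbb R^{k\times n},\quad b_i\in\mathbb R^k.\tag{5}$$

**The Cross-entropy Loss.** Let $p(u)$ be the softmax of $u$ and let $\ell(u,y)=-\log p_y(u)$, so that $V_y(u)=\zeta(u,y)(e_y-p(u))$.

**Corollary 3.5.** *For the cross-entropy loss:*

*(a) A rule is conservative if and only if, for each $y$, $\zeta(u,y)$ is a function of $\ell(u,y)$.*

*(b) If $k\ge3$ and a convergent rule $\zeta(u)$ does not depend on the label, then for all $u$ and $j$,*
$$\liminf_{s\to\infty}\zeta(u+se_j)\ge(1-1/k)\sup\zeta.$$

*(c) If $k\ge3$ and $\rho$ is large enough, the Polyak rule $\zeta=\min\{\rho,\ \ell/\|\nabla_u\ell\|^2\}$ cycles and is PPAD-hard.*

By (a), sampling by the exact loss always converges, and so does every binary rule that depends only on $p(u)$ and $y$. Part (b) excludes entropy, margin and least-confidence sampling. It also shows that no other uncertainty measure computed from the scores can replace them: with 1000 classes, a convergent rule can lower its sampling rate on fully confident points by at most $0.1\%$. Part (c) applies to AWS with a vanishing step multiplier. It is consistent with the guarantee of Haimovich et al. (2024), which has a non-vanishing term on non-separable data.

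## 4 Conclusion

We have given exact convergence criteria for sampling with a learned loss estimator and for sampling by a fixed rule. For a learned estimator, convergence on all instances is decided by how the estimator is trained. A correctly trained estimator converges under any misspecification, and it removes the oracle from the known rate.

It would be interesting to extend the characterization to estimators whose features depend on the current model. Another open question is which natural distributional assumptions rule out cycling for the schemes and rules that fail our criteria.

## A Appendix: Proofs and Discussion

### A.1 Limitations & Discussion

The negative results are worst-case statements, and they use the freedom to choose the constraint set. In Theorem 3.1 this set is a box in which each model has one frozen coordinate, acting as an offset. In Theorem 3.3 it ties the weights together linearly. We do not characterize convergence for unconstrained models.

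Theorem 3.1 does not cover random forests or estimators that take the current prediction as a feature. Theorem 3.2 assumes bounded losses and gradients in place of smoothness. Like the oracle bound that it matches, it does not assert that fewer labels are needed than with uniform sampling.

### A.2 Two Sufficient Conditions

The next lemma follows Davis and Drusvyatskiy (2019) and Nemirovski et al. (2009).

**Lemma A.1.** *Consider (1) with admissible step sizes and a Lipschitz mean field.*

1. *If $F=-\nabla\Phi$, then $\operatorname{gap}(\xi_n)\to0$ almost surely and $\min_{t\le n}\mathbb E[\operatorname{gap}(\xi_t)^2]=O(\Gamma_n)$.*
2. *If $\langle F(\xi)-F(\xi'),\xi-\xi'\rangle\le0$ on $K$, then $\operatorname{gap}(\bar\xi_n)\to0$ almost surely and $\mathbb E[\operatorname{gap}(\bar\xi_n)^2]=O(\Gamma_n)$.*

*Proof.* Let $L>0$ be a Lipschitz constant of $F$, let $\|F_t\|\le G$, and let $S$ be the diameter of $K$.

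(1) Let $E(\xi)=\min_{v\in K}\{\Phi(v)+L\|v-\xi\|^2\}$, attained at $\xi+d(\xi)$. By smoothness and minimality,
$$\langle F(\xi),d\rangle\ge\Phi(\xi)-\Phi(\xi+d)-\tfrac L2\|d\|^2\ge\tfrac L2\|d\|^2.$$
Using $\xi_t+d(\xi_t)$ as a candidate in $E(\xi_{t+1})$, and non-expansiveness of the projection,
$$\mathbb E[E(\xi_{t+1})]\le\mathbb E[E(\xi_t)]-L^2\gamma_t\mathbb E\|d(\xi_t)\|^2+LG^2\gamma_t^2.$$
The optimality condition $\langle F(\xi+d)-2Ld,v-\xi-d\rangle\le0$ for $v\in K$ gives $\operatorname{gap}(\xi)\le(G+3LS)\|d\|$. Hence
$$\sum_{t\le n}\gamma_t\mathbb E[\operatorname{gap}(\xi_t)^2]=O\Big(1+\sum_{t\le n}\gamma_t^2\Big).$$
This proves the rate. It also shows that, almost surely, $\sum\gamma_t\operatorname{gap}(\xi_t)^2<\infty$, so the gap has lower limit zero. The gap changes by $O(\gamma_t)$ per step. Each sufficiently late passage from below $\delta$ to above $2\delta$ therefore adds at least a constant times $\delta^3$ to the sum. There are finitely many such passages, so the gap tends to zero.

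(2) Put $N_t=\gamma_t(F(\xi_t)-F_t)$. Monotonicity and telescoping of $\|\xi_t-v\|^2$ give, for all $v\in K$,
$$\sum_{t\le n}\gamma_t\langle F(v),v-\xi_t\rangle\le\frac{S^2}2+\frac{G^2}2\sum_{t\le n}\gamma_t^2+S\Big\|\sum_{t\le n}N_t\Big\|+\sum_{t\le n}\langle N_t,\xi_1-\xi_t\rangle.$$
The two martingales have second moments $O(\sum_{t\le n}\gamma_t^2)$. So $\mu_n=\max_v\langle F(v),v-\bar\xi_n\rangle$ tends to zero almost surely, and $\mathbb E\mu_n=O(\Gamma_n)$.

Take $v=\bar\xi_n+\tau(\xi'-\bar\xi_n)$, where $\xi'$ attains the gap and $\tau\in[0,1]$. Then $\mu_n\ge\tau\operatorname{gap}(\bar\xi_n)-\tau^2LS^2$. The choice $\tau=\operatorname{gap}(\bar\xi_n)/(2LS^2+2GS)$ gives $\operatorname{gap}(\bar\xi_n)^2\le4(LS^2+GS)\mu_n$. ∎

### A.3 A Field that Forces Cycling

Write $v=(X,T,w)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$, and let $\Omega$ be the rotation of the plane by a right angle. Let $Q$ be either $\|w\|^2$ or $X^\top w$, and define
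$$U=(\|X\|^2-1)^2+(T-\|X\|^2)^2+146(\|X\|^2-Q),$$
$$f(v)=\omega Jv-\nabla U(v),\qquad Jv=(\Omega w,0,\Omega X).\tag{6}$$
Let $\mathcal O$ be the circle $\{X=w,\ \|X\|=1,\ T=1\}$.

**Lemma A.2.** *There are $\omega,\varepsilon_0>0$ with the following property. Let $(v_t)$ follow (1) on $K=[-2,2]^5$ from a point of $\mathcal O$. Assume that the mean field is a positive multiple of a continuous field within uniform distance $\varepsilon_0$ of $f$. Then there are $c,C>0$ such that, for all admissible step sizes, with probability at least $1-C\sum\gamma_t^2$, all convex combinations of iterates have gap at least $c$ and the coordinate $X_1$ takes each sign infinitely often.*

*Proof.* **Averaging.** The matrix $J$ is skew-symmetric and $R_\vartheta=e^{\vartheta J}$ has period $2\pi$. It rotates $X_\pm=(X\pm w)/\sqrt2$ by the angles $\pm\vartheta$. With $r=(\|X_+\|^2+\|X_-\|^2)/2$,
$$\|X\|^2=r+X_+^\top X_-,\qquad \|w\|^2=r-X_+^\top X_-,\qquad X^\top w=r-\|X_-\|^2.$$
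Over a period, $X_+^\top X_-$ has mean zero and mean square $\|X_+\|^2\|X_-\|^2/2$. The mean of $U(R_\vartheta v)$ is therefore
$$\bar U(v)=(r-1)^2+(T-r)^2+\|X_+\|^2\|X_-\|^2+\beta\|X_-\|^2,\qquad\beta\in\{0,146\}.$$
Let $\mathcal N$ be the closed $0.1$-neighborhood of $\mathcal O$. On $\mathcal N$, the polynomial $\bar U$ vanishes exactly on $\mathcal O$. Fix a regular value $\kappa$ of $\bar U$ with $0<\kappa<\min_{\partial\mathcal N}\bar U$.

Put $g=\langle\nabla\bar U,\nabla U\rangle$. Since $\bar U$ is invariant under the orthogonal maps $R_\vartheta$, the mean of $g(R_\vartheta v)$ is $\|\nabla\bar U(v)\|^2$. Define
$$\chi(v)=\frac1{2\pi}\int_0^{2\pi}\vartheta\,g(R_\vartheta v)\,d\vartheta,\qquad H=\bar U+\chi/\omega.$$
Integration by parts gives $\langle\nabla\chi,Jv\rangle=g-\|\nabla\bar U\|^2$, and hence
$$\langle\nabla H,f\rangle=-\|\nabla\bar U\|^2-\langle\nabla\chi,\nabla U\rangle/\omega.$$

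Let $\mathcal T=\{v\in\mathcal N:H(v)\le\kappa\}$. For large $\omega$, we have $\mathcal O\subset\mathcal T\subset\operatorname{int}\mathcal N$, and the following hold.

- (i) $\langle\nabla H,f\rangle<0$ on $\mathcal T\cap\{H=\kappa\}$, because $\kappa$ is a regular value.
- (ii) $\langle\Omega X,f_X\rangle=\omega X^\top w+O(1)>0$ on $\mathcal T$.
- (iii) $f$ has no zero on the convex set $\mathcal B=\{\|X\|\le\frac32,\ \|w\|\le\frac32,\ \frac12\le T\le\frac32\}$. Indeed, $f_T\le-\frac12$ if $\|X\|\le\frac12$, and $f_w=\omega\Omega X+O(1)\ne0$ otherwise.

These are strict inequalities on compact sets, so for small $\varepsilon_0$ they also hold for the mean field $F$. Since $\mathcal B\subset\operatorname{int}K$, the gap is bounded below on $\mathcal B$.

**Trapping.** Choose $\delta_0\le0.1$ such that (i) and (ii) hold, uniformly, when $F$ is evaluated at any point within $2\delta_0$ of $v$. Let $\|F_t\|\le G$ and $C=G^2/\delta_0^2$. We may assume that $\gamma_tG\le\delta_0$ for all $t$, since otherwise the probability bound is vacuous. By Doob's inequality, $M_t=\sum_{i<t}\gamma_i(F_i-F(v_i))$ satisfies $\sup_t\|M_t\|\le\delta_0$ with probability at least $1-C\sum\gamma_t^2$. We work on this event.

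Define $Y_1=v_1$ and $Y_{t+1}=Y_t+\gamma_tF(v_t)$. Suppose that $Y_t\in\mathcal T$ and $v_t=Y_t+M_t$. The segment $[Y_t,Y_{t+1}]$ lies within $2\delta_0$ of $v_t$. By (i), $H$ strictly decreases along it wherever it meets the boundary of $\mathcal T$, so it stays in $\mathcal T$. Then $v_t+\gamma_tF_t=Y_{t+1}+M_{t+1}\in\mathcal B$, and the projection is inactive. By induction, all iterates lie in $\mathcal B$.

By (ii), the polar angle of $X$ increases by at least a constant times $\gamma_t$ along the $t$-th segment. The polygonal path therefore crosses both halves of the $X_1$-axis infinitely often, at points with $|X_1|\ge0.9$. The corresponding iterates are within $0.2$ of these points. ∎

### A.4 Fields that Force Hardness

We use the following theorem of Rubinstein (2018). There is a constant $\varepsilon_*>0$ such that finding an $\varepsilon_*$-approximate Nash equilibrium is PPAD-hard for bipartite polymatrix games of degree three, with two actions per player and payoffs in $[0,1]$.

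In such a game, let $v_i\in[0,1]$ be the probability that player $i$ takes the first action. The advantage of this action is $f_i(v)=\sum_{j\sim i}(\alpha_{ij}+\beta_{ij}v_j)$, with bounded rational coefficients. Thus $f$ is a non-negative combination of copies, placed on the edges, of the eight fields
$$\pm(1,0),\quad\pm(0,1),\quad\pm(v_2,0),\quad\pm(0,v_1)\qquad\text{on }[0,1]^2.\tag{7}$$

Suppose that each field in (7) can be uniformly approximated by the total field of finitely many weighted data points. By continuity, the points and weights can be taken rational. Fix such approximations once, to a small constant accuracy, and substitute them into $f$. Since the degree is bounded, the resulting field $\hat f$ satisfies $|\hat f_i-f_i|\le\varepsilon_*/2$ for every $i$. The number of points and their total weight $Z$ are at most linear in the number of players.

After normalizing the weights,
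$$\operatorname{gap}(v)=\frac1Z\sum_i\max_{v_i'\in[0,1]}\hat f_i(v)(v_i'-v_i).$$
All summands are non-negative. If the gap is at most $\varepsilon_*/(2Z)$, no player can gain more than $\varepsilon_*$ by deviating. Hence approximability of the fields (7) implies PPAD-hardness.

### A.5 Proof of Theorem 3.1

Replacing $(w,\phi,h)$ by $(w/\sqrt\lambda,\sqrt\lambda\phi,h/\lambda)$, and rescaling $W_0$ accordingly, leaves the sequence $\theta_t$ unchanged. It changes the gap by a bounded factor. So whenever (M) holds, we may assume that $h=\pi'$.

**Sufficiency.** Let $\Phi(\theta,w)=\mathbb E[\pi(s)\ell(yx^\top\theta)-\int^s\pi'm]$. The mean field is $(-\nabla_\theta\Phi,\nabla_w\Phi)$, and it is Lipschitz. The function $\Phi$ is convex in $\theta$ and, by (C), concave in $w$. Part 2 of Lemma A.1 applies.

**Available fields.** Append to each of $\theta$ and $w$ a coordinate frozen at $1$, and let the free coordinates range over a box. Let $\sigma$ be the logistic function. The point $x=(a,b)$, $\phi=(c,s_0)$, $y=1$ contributes the field
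$$\big(a\,\pi(s)\sigma(-u),\ \ c\,h(s)(\ell(u)-m(s))\big),\qquad u=a^\top\theta+b,\quad s=c^\top w+s_0,\tag{8}$$
provided that $s\in I$ on the box. Let $\mathcal C$ be the uniform closure of the convex cone generated by these fields. Every element of $\mathcal C$ is a limit of positive multiples of mean fields.

*Constants.* Take $c=0$, replace $a$ by $\tau a$, divide by $\tau$, and let $\tau\downarrow0$. This gives $(a,0)\in\mathcal C$. In the same way, $a=0$ and $\ell(b)\ne m(s_0)$ give $(0,c)\in\mathcal C$.

*Convex ridge potentials.* Taking $c=0$ shows that $(-a\,\sigma(L(a^\top\theta-b)),0)\in\mathcal C$ for all $b$ and $L>0$. Let $\psi$ be $C^2$ and convex on the range of $a^\top\theta$. Integrate over $b$ in this range with weight $\psi''(b)$, let $L\to\infty$, and add a constant field. The error is $O(1/L)$ uniformly, so $(-\nabla_\theta\psi(a^\top\theta),0)\in\mathcal C$.

*Linear fields.* Add the fields (8) for $(\tau a,\tau c)$ and $(-\tau a,-\tau c)$, divide by $2\tau^2$, and let $\tau\downarrow0$. The limit is
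$$\Big(a\big[\pi'\sigma(-b)\,c^\top w-\pi\sigma'(b)\,a^\top\theta\big],\ \ c\big[-h\sigma(-b)\,a^\top\theta+D\,c^\top w\big]\Big)\in\mathcal C,\tag{9}$$
where $D=h'(\ell(b)-m)-hm'$, and $m,\pi,h$ and their derivatives are evaluated at $s_0$.

In (9), set $b=-L$, replace $(a,c)$ by $(La,c/L)$, and let $L\to\infty$. Since $L^2\sigma'(-L)\to0$ and $D=O(L)$, we obtain
$$\big(\pi'(s_0)\,ac^\top w,\ -h(s_0)\,ca^\top\theta\big)\in\mathcal C.\tag{10}$$
The negative of this field is in $\mathcal C$ too, by changing the sign of $a$. There are now two cases.

- If (M) fails, the vectors $(\pi'(s_0),h(s_0))$ span $\mathbb R^2$ as $s_0$ varies. By (10), $(Aw,A'\theta)\in\mathcal C$ for all matrices $A$ and $A'$.
- If (M) holds and (C) fails, then (10) gives $(Aw,-A^\top\theta)\in\mathcal C$ for all $A$. Moreover, $D>0$ for some $b$ and $s_0$, because $\ell$ takes every positive value. Taking $a=0$ in (9) and summing over coordinate vectors $c$ gives $(0,w)\in\mathcal C$.

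**Cycling.** Let $\theta=(X,T)$. Choose $Q=X^\top w$ in the first case and $Q=\|w\|^2$ in the second. In both cases, $Jv$ and $\nabla Q$ belong to $\mathcal C$. With $\psi_\pm(b)=72b^2\mp8b^3$, direct expansion gives
$$U+146Q=1+2\|X\|^4+\frac{T^2}2+\frac{T^3}{432}+\sum_{i=1}^2\Big[\psi_+\big(X_i+\tfrac T{24}\big)+\psi_-\big(X_i-\tfrac T{24}\big)\Big].$$
The functions $\psi_\pm$ are convex on $[-3,3]$, and
$$6\|X\|^4=(X_1+X_2)^4+(X_1-X_2)^4+4X_1^4+4X_2^4.$$
So $U+146Q$ is a sum of convex ridge potentials on $[-2,2]^3$, and the field $f$ of (6) belongs to $\mathcal C$.

Approximate $f$ within $\varepsilon_0/2$ by finitely many weighted points. Add a point with $a=\tau e_1$, $b=0$ and $c=0$, carrying at least a fraction $1-\delta$ of the total weight. For small $\tau>0$, it changes the field by less than $\varepsilon_0/2$. It is classified correctly when $X_1>0$ and incorrectly when $X_1<0$. Lemma A.2 shows that the scheme cycles.

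**Hardness.** If (M) fails, all fields in (7) belong to $\mathcal C$, with $v_1$ a coordinate of $\theta$ and $v_2$ a coordinate of $w$. Assign one side of the bipartite game to $\theta$ and the other to $w$, and apply Section A.4. ∎

### A.6 Proof of Theorem 3.2

Let $\Phi(\theta,g)=\mathbb E[g(x)\ell(x,\theta)-\Psi(g(x))]$ and $g^t=\sum_jw_{t,j}\hat g_j$, so that $q_t=g^t(x_t)\ge\varepsilon$. Write
$$d_t=\ell(x_t,y_t,\theta_t)-m(q_t)\in[-B,B],\qquad \hat g_{t,j}=\hat g_j(x_t),\qquad a_{t,j}=\mathbb E[d_t\hat g_{t,j}\mid\text{past}].$$

**The estimator.** We have $|\eta r_t|\le(1+\eta B)/2\le1$. Using $e^b\le1+b+b^2$ for $|b|\le1$ and $\hat g_j^2\le\hat g_j$, the exponential weights potential gives
$$\max_j\sum_tr_t\hat g_{t,j}\le\frac{\log N}\eta+\sum_t\big(r_tq_t+\eta r_t^2q_t\big).$$
Averaging over $z_t$, we have $\mathbb E[r_tq_t]=\mathbb E[d_tq_t]+\eta B^2$ and $\mathbb E[r_t^2q_t]\le2B^2+2\eta^2B^4/\varepsilon\le\frac52B^2$.

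The same exponential inequality gives
$$\mathbb E_{z_t}\big[e^{-\eta z_td_t\hat g_{t,j}/q_t}\big]\le\exp\big(-\eta d_t\hat g_{t,j}+\eta^2B^2\hat g_{t,j}/q_t\big).$$
The term $\eta B^2$ in $r_t$ cancels the last summand. By Hoeffding's lemma,
$$\mathbb E\big[e^{\eta(a_{t,j}-r_t\hat g_{t,j})}\mid\text{past}\big]\le e^{\eta^2B^2/2}.$$
Iterating over $t$, summing over $j$ and applying Jensen's inequality yields
$$\mathbb E\max_j\sum_t(a_{t,j}-r_t\hat g_{t,j})\le\frac{\log N}\eta+\frac{n\eta B^2}2.$$
Together, these bounds give
$$\mathbb E\max_j\sum_ta_{t,j}-\mathbb E\sum_td_tq_t\le\frac{2\log N}\eta+4n\eta B^2=6B\varepsilon n.$$

For $l\in[0,B]$, the map $q\mapsto ql-\Psi(q)$ is concave and $B$-Lipschitz, with supergradient $l-m(q)$. Replacing each $g_j$ by $\hat g_j$ changes any mixture by at most $\varepsilon$. Hence
$$\mathbb E\max_{g\in\mathcal G}\sum_t\Phi(\theta_t,g)\le\mathbb E\sum_t\Phi(\theta_t,g^t)+7B\varepsilon n.$$

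**The model.** The $\theta$-update is online gradient descent on the convex functions $z_t\ell(x_t,y_t,\cdot)$. Its regret against any fixed $\theta\in\Theta_0$ is at most $SG\sqrt n$. Taking expectations,
$$\mathbb E\max_{g\in\mathcal G}\frac1n\sum_t\Phi(\theta_t,g)\le\mathbb E\,\frac1n\sum_t\Phi(\theta,g^t)+\Delta_n-B\varepsilon\le\tilde\ell_{\mathcal G}(\theta)+\Delta_n.\tag{11}$$

Convexity in $\theta$ gives the first claim. Restricting the maximum to constant $g$ gives $\mathbb E\,\Pi(\frac1n\sum_t\ell(\theta_t))\le\tilde\ell(\theta)+\Delta_n$. The second claim follows from Jensen's inequality and subadditivity of the concave function $\Pi^{-1}$.

Finally, the left side of (11) is non-negative because $0\in\mathcal G$. Young's inequality gives $2\Phi(\theta,g^t)\le\mathbb E_x[\Pi(2\ell(x,\theta))-\Psi(g^t(x))]$. Substituting this into the middle expression of (11) and using convexity of $\Psi$ proves the third claim. ∎

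### A.7 Proof of Theorem 3.4

Let $\mathcal C$ be the uniform closure of the sums (5). It is a closed convex cone.

**Reduction to smooth fields.** The quantity $\langle V_y(u)-V_y(u'),u-u'\rangle$ takes a positive value, since the rule is not monotone. It also takes a negative value. Otherwise, pick $u,y$ with $a=V_y(u)\ne0$. Then $\langle V_y(u+sa),a\rangle\ge\|a\|^2$ for all $s\ge0$. So $\ell(u+sa,y)$ has derivative at most $-\|a\|^2/\sup\zeta$ in $s$, contradicting $\ell\ge0$.

Convolve each $V_y$ with a smooth probability density of small compact support. The resulting fields (5) lie in $\mathcal C$, as limits of Riemann sums. Both signs above persist, and so does a non-zero loop integral. We may thus assume that:

- each $V_y$ is smooth and bounded, with bounded derivatives of every order;
- $a^\top DV_y(b)a$ takes both signs as $a,b,y$ vary;
- some $V_y$ is not a gradient.

**Duality.** Suppose that $\mathcal C\ne C(K;\mathbb R^n)$. By the Hahn–Banach theorem, some non-zero continuous linear functional $\Lambda$ is non-negative on $\mathcal C$. Polynomial fields are dense, so there is a least degree $j\ge0$ of a homogeneous polynomial field that $\Lambda$ does not annihilate.

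Let $P=P_{b,y}$ be the degree-$j$ term in the Taylor expansion of $V_y$ at $b$. Apply $\Lambda$ to $\tau^{-j}A^\top V_y(\tau Av+b)\in\mathcal C$ and let $\tau\downarrow0$. The lower-order terms are annihilated, so
$$q(A):=\Lambda\big(A^\top P(Av)\big)\ge0\qquad\text{for all }A,b,y.\tag{12}$$

**Step 1: $\Lambda$ annihilates gradient fields of degree $j$.** For $A=ac^\top$, inequality (12) reads
$$a^\top P(a)\cdot\Lambda\big((c^\top v)^jc\big)\ge0.$$
Here $a^\top P(a)=\psi^{(j)}(0)/j!$, where $\psi(s)=a^\top V_y(b+sa)$. We claim that this factor takes both signs as $a,b,y$ vary.

For $j=0$, change the sign of $a$. For $j=1$, this was arranged above. For $j\ge2$, choose a non-constant $\psi$. If $\psi^{(j)}$ did not change sign, then $\psi^{(j-2)}$ would be bounded and convex or concave, hence constant. Then $\psi$ would be a bounded polynomial, a contradiction. Moving $b$ along the line gives both signs.

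So $\Lambda((c^\top v)^jc)=0$ for all $c$. The powers $(c^\top v)^{j+1}$ span the homogeneous polynomials of degree $j+1$, which proves Step 1. Constant fields are gradients, so $j\ge1$.

**Step 2: $q$ is identically zero.** Average $O^\top A^\top P(AOv)$ over the Haar measure on orthogonal $n\times n$ matrices $O$. The average is a homogeneous polynomial field that commutes with all orthogonal maps. Reflections fixing $v$ force its value at $v$ to be parallel to $v$. It is therefore a multiple of $\|v\|^{j-1}v$, and hence a gradient. By Step 1, the mean of $q(AO)$ is zero. Since $q$ is continuous and non-negative, $q(A)=0$.

**Step 3: contradiction.** For some $y$ and indices $i,i'$, the bounded function $\partial_i(V_y)_{i'}-\partial_{i'}(V_y)_i$ is not identically zero. It is not a non-zero constant either, since by Green's theorem its integral over a square of side $R$ is $O(R)$. So it is not a polynomial, and one of its derivatives of order $j-1$ is non-zero at some $b$. For these $b$ and $y$, the field $P$ is not a gradient.

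Consequently, there is an $a$ such that
$$a':=(j+1)P(a)-\nabla\big(a^\top P(a)\big)=jP(a)-DP(a)^\top a\ne0.$$
Differentiate the identity $q(ac^\top+\tau a'c'^\top)=0$ at $\tau=0$. This shows that $\Lambda$ annihilates
$$a'^\top P(a)\,(c^\top v)^jc'+a^\top DP(a)a'\,(c^\top v)^{j-1}(c'^\top v)\,c.$$
Subtract $a^\top DP(a)a'/j$ times the gradient of $(c^\top v)^j(c'^\top v)$, which $\Lambda$ annihilates by Step 1. What remains is $(\|a'\|^2/j)(c^\top v)^jc'$. The fields $(c^\top v)^jc'$ span all homogeneous polynomial fields of degree $j$. This contradicts the choice of $j$. ∎

### A.8 Proof of Theorem 3.3

The mean field of (3) is $F(\theta)=\mathbb E[V_y(\theta x)x^\top]$. It is Lipschitz on $\Theta_0$, and it inherits from the $V_y$ the property of being a gradient or of being monotone. Lemma A.1 gives parts 1 and 2.

For part 3, we realize a sum $\hat f$ of the form (5), with $d$ terms, as an instance. Let $Z=\sum_ic_i$, and give the point $(x,y)=(e_i,y_i)$ probability $c_i/Z$. Let $\theta(v)\in\mathbb R^{k\times d}$ have columns $A_iv+b_i$, and let $\Theta_0=\theta(K)$. Then
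$$\langle F(\theta(v)),\theta(v')-\theta(v)\rangle=Z^{-1}\langle\hat f(v),v'-v\rangle.$$
Thus the gap at $\theta(v)$ equals the gap of $\hat f/Z$ at $v$, and a preimage $v$ of any point of $\Theta_0$ can be found by linear programming. Theorem 3.4 supplies the fields (7), so Section A.4 gives PPAD-hardness.

For cycling, use Theorem 3.4 to approximate the field (6) on $[-2,2]^5$ within $\varepsilon_0/3$. We make two additions, each changing the field by less than $\varepsilon_0/3$.

First, add a term with label $1$ and scores $\tau X_1e_1$, carrying more than a fraction $1-\delta$ of the weight, where $\tau>0$ is small. This point is classified correctly when $X_1>0$ and incorrectly when $X_1<0$.

Second, for large $\lambda$, write $\lambda I-\sum_iA_i^\top A_i$ as a sum of matrices $cc^\top$. For each of them, add a term with $A=e_1c^\top$ and a very small weight.

Now $\sum_iA_i^\top A_i=\lambda I$, so $v\mapsto\theta(v)$ multiplies all distances by $\sqrt\lambda$. In the coordinates $v$, update (3) is therefore of the form (1), with mean field $\hat f/(\lambda Z)$. Lemma A.2 shows that the rule cycles. ∎

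### A.9 Proof of Corollary 3.5

**(a)** If $\zeta=\pi_y(\ell)$, then $V_y=-\nabla\Pi_y(\ell)$, where $\Pi_y'=\pi_y$. Conversely, let $V_y=-\nabla\Phi$. Each level set of $\ell(\cdot,y)$ is a smooth graph over the coordinates other than $u_y$, and is thus connected. Since $\nabla\Phi$ is normal to it, $\Phi=\Pi_y(\ell)$ for some function $\Pi_y$. Restriction to the line $\mathbb Re_y$ shows that $\Pi_y$ is $C^1$. Hence $\zeta=\Pi_y'(\ell)$.

**(b)** By Theorem 3.3, the rule is conservative or monotone. In the first case, (a) shows that $\zeta$ is a function of $p_1$ and also a function of $p_2$. For $k\ge3$, all positive pairs with $p_1+p_2<1$ occur, so $\zeta$ is constant.

In the second case, let $c_j=\sup_u\zeta(u)p_j(u)$. Apply monotonicity of $V_y$, for $y\ne j$, to the points $u+se_j$ and $u'$. Dividing by $s$, letting $s\to\infty$ and taking the supremum over $u'$ gives
$$\liminf_{s\to\infty}\zeta(u+se_j)\ge c_j.$$
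The same argument for $u-se_y$ and $u'$ gives $\liminf_s\zeta(u-se_y)\ge\zeta(u')(1-p_y(u'))$. For $j\ne y$, we have $p_j(u-se_y)\ge p_j(u)$, and $p_j(u)$ can be arbitrarily close to $1$. Therefore
$$c_j\ge\zeta(u')(1-p_y(u'))\qquad\text{for all }u'\text{ and }y\ne j.$$
Choosing $y\notin\{j,j'\}$ shows that $c_j\ge c_{j'}$, so all the $c_j$ are equal. Choosing $y$ to be a least likely class at $u'$ shows that their common value is at least $(1-1/k)\zeta(u')$.

**(c)** Fix $y$. For a positive probability vector $q$ on the other $k-1$ classes, let $u(s,q)$ have coordinates $u_y=-s$ and $u_j=\log q_j$ for $j\ne y$. Its loss is $\log(1+e^s)$, and $\|\nabla_u\ell\|^2\to1+\|q\|^2$ as $s\to\infty$.

Since $k\ge3$, we can choose $\|q\|<\|q'\|$ and $1<\nu<(1+\|q'\|^2)/(1+\|q\|^2)$. For large $\rho$, the points $u(\rho,q)$ and $u(\rho,q')$ have equal losses and different values of $\zeta$. By (a), the rule is not conservative.

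At $u=u(\rho,q)$ and $u'=u(\nu\rho,q')$, the cap $\rho$ is inactive for large $\rho$, and
$$\lim_{\rho\to\infty}\frac{\langle V_y(u)-V_y(u'),u-u'\rangle}{\rho^2}=(\nu-1)\Big(\frac1{1+\|q\|^2}-\frac\nu{1+\|q'\|^2}\Big)>0.$$
So the rule is not monotone either, and Theorem 3.3 applies. ∎
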